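\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\shr}{shr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MV}{MV}

\title{Low-Rank Gradients Imply Low-Rank Training:\\
Structure and Optimal Algorithms for Large-Scale Matrix Optimization}
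\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers such as GaLore and low-rank Muon \citep{he2025} rely on the gradient of the loss being close to a matrix of small rank $r$. Because the singular subspaces of the gradient may rotate, this property is usually regarded as much weaker than the premise of low-rank adaptation (LoRA), namely, that the total change of the weights can be taken to have low rank. We show that it implies that premise, for nonconvex losses and with no dependence on the matrix dimensions. If the gradients at the nearly optimal points of a spectral-norm ball of radius $R$ are at nuclear distance less than $\delta$ from rank $r$, then an update of rank below $2r$ is optimal in the ball up to $2\delta R$, and the constant is sharp. We then characterize the smooth losses whose gradients are nearly low-rank everywhere: they are the losses that can be approximately evaluated from a few adaptively chosen products of the weight matrix with vectors. The number of products is linear in $r$, with a factor that depends only on the relative accuracy and that we determine up to a constant in the exponent. Finally, we show that a shrinkage step keeps the total update of low-rank Muon at rank below $2r$ throughout training. The resulting method needs only $\cO(r(m+n))$ storage beyond the frozen $m\times n$ initial weights, and it attains a dimension-free sample complexity under heavy-tailed noise that matches known lower bounds.
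\end{abstract}

\section{Introduction}

The trainable parameters of a neural network (NN) are mostly matrices. Training one of them from given initial weights $X^0$ is an instance of
\begin{align}\label{prob}
\min_{X\in\R^{m\times n}} f(X),
\end{align}
where $f$ is smooth and nonconvex. The optimizer Muon \citep{jordan2024} treats this problem in the geometry of the spectral norm: it moves along the matrix sign of a gradient estimate. Its worst-case complexity under heavy-tailed noise is now well understood, and it depends on the matrix dimensions \citep{hubler2026,zhanglin2026}.

Two kinds of low-rank structure have been used to make training cheaper. The first concerns the \emph{weights}. LoRA \citep{hu2022} and its spectral variants (e.g., \citealp{cesista2026}) require $X-X^0$ to have low rank, so that only two thin factors are trained and stored. The second concerns the \emph{gradients}, which are often observed to be nearly low-rank \citep{zhao2024,sonthalia2025}. GaLore \citep{zhao2024}, Dion \citep{ahn2025}, and NuMuon \citep{dolatabadi2026} make each step low-rank but let its subspaces change, so that the steps can add up to a matrix of full rank. This freedom is commonly presented as the main advantage over LoRA \citep{zhao2024,lialin2024}.

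A precise form of the low-rank gradient hypothesis appears in the work of \citet{he2025}. Their low-rank matrix-signed gradient descent (MSGD) and low-rank Muon use the update
\begin{align}\label{he-update}
X^{k+1}=X^k-\eta_k\,Q\msgn(Q^TM^k),
\end{align}
where $M^k$ is the gradient or the momentum, and $Q$ is an orthonormal basis of a Gaussian sketch of $M^k$ \citep{halko2011}. They prove convergence when $f$ is smooth in the spectral norm and the \emph{nuclear tail} $\|M^k-QQ^TM^k\|_*$ is small; see also \citet{choudhury2026}. Their methods maintain dense iterates, and their stochastic method maintains a dense momentum and has a complexity bound that grows with $\min\{m,n\}$.

These developments leave two basic questions open. Does a loss with low-rank gradients ever need a high-rank update? And which losses have low-rank gradients? One mechanism is familiar. If $f$ is computed by a differentiable program that multiplies $X$ or $X^T$ by a vector $q$ times, then $\rank(\nabla f(X))\le q$ by the chain rule. Other examples do not visibly have this form. The optimal value of ridge regression,
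\begin{align}\label{ridge}
f(X)=b^T(I+XX^T)^{-1}b,\qquad \nabla f(X)=-2yy^TX\quad\text{with}\quad y=(I+XX^T)^{-1}b,
\end{align}
depends on all of $X$ and has a gradient of rank at most one, both of whose singular vectors rotate with $X$.

The results that we know on these questions use additional structure. \citet{cosson2022} assume that all gradients stay near one fixed subspace, and \citet{jaiswal2024} relate low-rank weights to the stabilization of the gradient subspace. \citet{galanti2022} derive a low-rank bias from weight decay and small batches. \citet{jang2024} obtain low-rank solutions for linearized networks, with a rank that grows with the number of samples. \citet{allen2026} do assume only that the gradient is nearly low-rank at every point, and they use this for derivative-free optimization. In this paper, we answer both questions in terms of the nuclear tail alone. Our contributions are as follows.

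\begin{itemize}[leftmargin=1.8em]
\item \textbf{Low-rank solutions.} If the rank-$r$ nuclear tail of the gradient is below $\delta$ at the nearly optimal points of a spectral-norm ball of radius $R$, then restricting the update to rank $p\ge r$ costs at most $\frac{p+1}{p+1-r}\delta R$. The constant is optimal for all $p$ and $r$ (Theorem~\ref{thm:sol}).

\item \textbf{A characterization of low-rank gradients.} Up to approximation, the chain rule is the only source of low-rank gradients. If $f$ is $L_*$-smooth and the tail is at most $\delta$, then $f$ can be evaluated on the ball with error $2\delta R+\epsilon$ from $r\cdot2^{\cO(1+L_*R^2/\epsilon)}$ matrix-vector products, and a converse holds (Theorem~\ref{thm:char}). In a bound linear in $r$, the exponential factor is necessary (Theorem~\ref{thm:lower}).

\item \textbf{Training entirely at low rank.} Shrinking the singular values of $X^k-X^0$ after each step keeps its rank below twice the rank of the steps, and costs only a constant factor in iterations (Theorem~\ref{thm:msgd}). A variant needs only a bound on the stable rank of the gradients (Theorem~\ref{thm:stable}). Under heavy-tailed noise, we obtain a method with $\cO(r(m+n))$ storage whose sample complexity depends on $r$ in place of the dimensions (Theorem~\ref{thm:muon}).
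\end{itemize}

Several of our tools come from other areas. The proof of Theorem~\ref{thm:char} follows the route from sensitivity through certificates to decision trees for Boolean functions \citep{nisan1991,beals2001}, with the gradient rank in the role of sensitivity, and its conclusion is similar in form to the junta theorem of \citet{friedgut1998}. Lemma~\ref{lem:walk} is a quantitative version of a property of smooth functions on $c_0$ found by \citet{hajek1998}. Theorem~\ref{thm:lower} is a reduction from a separation of \citet{balodis2021}. Our shrinkage rule is singular value thresholding \citep{cai2010} with the threshold of Frequent Directions \citep{liberty2013}, applied to the weights. The gradient sketch is that of \citet{tropp2017}, which \citet{yurtsever2017} used to save storage in convex optimization.

Section~\ref{sec:not} fixes the notation and assumptions. Section~\ref{sec:main} presents the algorithms and the main results, and Section~\ref{sec:pf} contains the proofs. The paper is theoretical and reports no experiments.

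\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the spectral, nuclear, and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For vectors, $\|\cdot\|$ is the Euclidean norm. Let $\varrho:=\min\{m,n\}$. The singular values of $M\in\R^{m\times n}$ are $s_1(M)\ge s_2(M)\ge\cdots$, with $s_i(M)=0$ for $i>\varrho$, and $[M]_r$ is a rank-$r$ truncation of its singular value decomposition (SVD). For an integer $r\ge1$, the Ky Fan norm and the \emph{nuclear tail} of $M$ are
\begin{align*}
\|M\|_{(r)}:=\sum_{i\le r}s_i(M),\qquad \tau_r(M):=\sum_{i>r}s_i(M)=\min_{\rank(A)\le r}\|M-A\|_*.
\end{align*}
If $M=U\Sigma V^T$ is a reduced SVD and $\lambda\ge0$, then $\msgn(M):=UV^T$ and $\shr_\lambda(M):=U\max\{\Sigma-\lambda I,0\}V^T$; both are zero for $M=0$. We use the following standard facts \citep{bhatia1997}:
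\begin{gather}
\max\{\langle M,C\rangle:\|C\|\le1,\ \|C\|_*\le r\}=\langle M,\msgn([M]_r)\rangle=\|M\|_{(r)},\label{kyfan}\\
\max_i|s_i(M)-s_i(M')|\le\|M-M'\|,\qquad \sum_i|s_i(M)-s_i(M')|\le\|M-M'\|_*.\label{mirsky}
\end{gather}
The initial point $X^0$ is arbitrary and fixed. We call $W=X-X^0$ an \emph{update} and set
\begin{align*}
g(W):=f(X^0+W),\qquad \cB_R:=\{W\in\R^{m\times n}:\|W\|\le R\}.
\end{align*}

Our basic assumption is that of \citet{he2025}.

\begin{assumption}\label{asp:basic}
\begin{enumerate}[label={\rm(\alph*)},leftmargin=1.8em]
\item The gap $\Delta:=f(X^0)-\inf f$ is finite.
\item For some $L_*>0$, one has $\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y\in\R^{m\times n}$.
\end{enumerate}
\end{assumption}

Integrating Assumption~\ref{asp:basic}(b) along a segment gives
\begin{align}\label{taylor}
|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|\le\frac{L_*}{2}\|Y-X\|^2\qquad\forall X,Y\in\R^{m\times n}.
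\end{align}

The next definition measures how much of an update the loss depends on, in the matrix-vector query model (see, e.g., \citealp{sun2019}).

\begin{definition}
A \emph{product} with $W$ is a vector $Wv$ or $W^Tu$. We let $\MV(f,R,\epsilon)$ be the least $q$ such that some deterministic algorithm, which knows $f$ and $X^0$ and accesses $W$ only through at most $q$ adaptively chosen products, outputs a number within $\epsilon$ of $f(X^0+W)$ for every $W\in\cB_R$.
\end{definition}

Thus $\MV(f,R,\epsilon)\le q$ means that, up to $\epsilon$, the loss is the output of a network that applies $W$ or $W^T$ to a vector $q$ times, with arbitrary maps in between.

\section{Matrix Optimization with Low-Rank Gradients}\label{sec:main}

We first study the structure of problem \eqref{prob}: Section~\ref{sub:sol} shows that low-rank gradients yield low-rank solutions, and Section~\ref{sub:char} characterizes the losses that have them. We then develop methods with low-rank iterates, for exact gradients in Section~\ref{sub:msgd} and for stochastic gradients in Section~\ref{sub:muon}.

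\subsection{Low-Rank Solutions}\label{sub:sol}

An update in $\cB_R$ can have $\varrho$ singular values equal to $R$, so it need not be close to any low-rank matrix. Our first theorem shows that a low-rank update nevertheless achieves nearly the same loss. It is proved in Section~\ref{pf:sol}.

\begin{theorem}\label{thm:sol}
Let $f$ be continuously differentiable, let $R,\delta>0$, and let $p\ge r\ge1$ be integers. Define
\begin{align*}
f_R:=\min_{W\in\cB_R}f(X^0+W),\qquad \kappa:=\frac{p+1}{p+1-r}.
\end{align*}
Suppose that $\tau_r(\nabla f(X^0+W))<\delta$ for every $W\in\cB_R$ with $f(X^0+W)\le f_R+\kappa\delta R$. Then
\begin{align}\label{ineq:sol}
\min\{f(X^0+W):W\in\cB_R,\ \rank(W)\le p\}\le f_R+\kappa\delta R.
\end{align}
For every $p$ and $r$, the constant $\kappa$ in \eqref{ineq:sol} cannot be decreased, even for smooth convex functions that satisfy the tail bound everywhere.
\end{theorem}

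\begin{remark}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item For $p=2r-1$ we have $\kappa=2$. No condition is placed on the singular vectors of the gradient, and the tail bound is needed only near the optimal value.
\item The theorem also limits the low-rank gradient hypothesis. If the best update in $\cB_R$ beats all updates of rank below $2r$ in $\cB_R$ by more than $\gamma$, then some point of the ball that is optimal up to $\gamma$ has $\tau_r(\nabla f)\ge\gamma/(2R)$.
\item For gradients of exactly low rank, the existence of low-rank solutions follows from the familiar device of adding a vanishing penalty. For a positive tail, a nuclear norm penalty alone gives an error of order $\delta R\varrho/r$ at rank $2r-1$. We remove the dimension by deforming the feasible set.
\end{enumerate}
\end{remark}

\subsection{Characterization by Matrix-Vector Products}\label{sub:char}

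We now describe a method that evaluates $f$ at an arbitrary update $W$ from a few products. A \emph{pair} $\cS=(\cU,\cV)$ consists of subspaces $\cU\subseteq\R^m$ and $\cV\subseteq\R^n$. Pairs are ordered by componentwise inclusion. With $P_\cU$ and $P_\cV$ the orthogonal projectors, define
\begin{gather*}
|\cS|:=\dim\cU+\dim\cV,\qquad \Pi_\cS(Z):=(I-P_\cU)Z(I-P_\cV),\qquad \cN_\cS:=\{Z:\Pi_\cS(Z)=Z\},\\
\cS\vee Z:=(\cU+\mathrm{range}(Z),\ \cV+\mathrm{range}(Z^T)).
\end{gather*}
The $|\cS|$ products with bases of $\cU$ and $\cV$ determine the matrix $W-\Pi_\cS(W)$, whose rank is at most $|\cS|$. They do not change when an element of $\cN_\cS$ is added to $W$. Given $R$, $\delta$, and $\epsilon$, we say that $\cS$ \emph{certifies} a matrix $Y$ if
\begin{align}\label{cert}
|g(Y+Z)-g(Y)|\le2\delta R+\epsilon/2\qquad\forall Z\in\cN_\cS\cap\cB_R.
\end{align}

In each round, Algorithm~\ref{alg:eval} forms the part $Y^t$ of $W$ seen so far and queries a pair that certifies it. It then also queries the row and column spaces of the newly seen part $Z^t$, which makes the matrices $Z^t$ of different rounds orthogonal to one another.

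\begin{algorithm}[h]
\caption{Evaluation from Matrix-Vector Products}\label{alg:eval}
\begin{algorithmic}[0]
\State \textbf{Input:} products with $W\in\cB_R$, parameters $r,\delta,\epsilon$, odd number of rounds $T$.
\State \textbf{Initialize:} let $\cS_0$ consist of the column and row spaces of $[\nabla f(X^0)]_r$.
\For{$t=0,\ldots,T-1$}
\State Query $\cS_t$ and form $Y^t=W-\Pi_{\cS_t}(W)$.
\State Choose, by a fixed rule, a pair $\widehat\cS_t\supseteq\cS_t$ of least size that certifies $Y^t$.
\State Query $\widehat\cS_t$, form $Z^t=\Pi_{\widehat\cS_t}(W)-\Pi_{\cS_t}(W)$, and set $\cS_{t+1}=\widehat\cS_t\vee Z^t$.
\EndFor
\State Return the median of $g(Y^0),\ldots,g(Y^{T-1})$.
\end{algorithmic}
\end{algorithm}

The analysis of this method yields our main structural result, which is proved in Section~\ref{pf:char}.

\begin{theorem}\label{thm:char}
Suppose that Assumption~\ref{asp:basic}(b) holds. Let $R,\epsilon>0$, $\delta\ge0$, and integers $r,q\ge1$ be given.
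\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item If $\tau_r(\nabla f(X^0+W))\le\delta$ for all $W\in\cB_{3R}$, then
\begin{align}\label{ineq:char}
\MV(f,R,2\delta R+\epsilon)\le r\cdot2^{\,9+60L_*R^2/\epsilon}.
\end{align}
\item Conversely, if $\MV(f,R,\epsilon)\le q$, then $\tau_q(\nabla f(X^0+W))\le2\epsilon/R+\sqrt{2L_*\epsilon}$ for all $W\in\cB_{R/2}$.
\end{enumerate}
\end{theorem}

The factor multiplying $r$ in \eqref{ineq:char} has the right order of growth, even when the tail is zero. This is shown by the next theorem, also proved in Section~\ref{pf:char}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for infinitely many $r$, some function $f:\R^{n\times n}\to[0,1]$ satisfies Assumption~\ref{asp:basic} with $L_*=C\ln r$, has $\rank(\nabla f(X))\le r$ for all $X$, and has, for $X^0=0$,
\begin{align*}
\MV(f,3,1/3)\ge\frac{r^2}{(\ln r)^{C}}=r\cdot2^{\Omega(L_*)}.
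\end{align*}
\end{theorem}

\begin{remark}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item Consider any family of losses with a common $L_*$, for instance a model at increasing widths. By Theorem~\ref{thm:char}, the following are equivalent: for all $R,\delta>0$, one rank $r$ gives $\tau_r(\nabla g)\le\delta$ on $\cB_R$ for the whole family; for all $R,\epsilon>0$, the number $\MV(f,R,\epsilon)$ is bounded over the family.
\item The linear dependence on $r$ is necessary. For $f(X)=\sin(r^{-1}\sum_{i\le r}X_{ii})$ and $X^0=0$, part (ii) with $L_*=1$ gives $\MV(f,1,1/50)\ge r/2$.
\item Algorithm~\ref{alg:eval} is efficient in the number of products; we make no claim about the cost of finding the certifying pairs. We leave open whether a bound polynomial in both $r$ and $L_*R^2/\epsilon$ holds. By Theorem~\ref{thm:lower}, its degree in $r$ would be at least two.
\end{enumerate}
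\end{remark}

\subsection{Low-Rank MSGD with Shrinkage}\label{sub:msgd}

Theorems~\ref{thm:sol} and~\ref{thm:char} assume a tail bound on a region, which is more than can be observed along one training run. The methods below use the gradients only at their own iterates.

Algorithm~\ref{alg:msgd} takes the safeguarded step \eqref{he-update} of \citet{he2025}, with a nondecreasing rank $r_k$. It then lowers all singular values of the accumulated update until fewer than $2r_k$ remain. The shrinkage is small in the spectral norm, so it never cancels more than the first-order progress of an exact matrix-signed step. Because it acts on at least $2r_k$ singular values while the step has rank at most $r_k$, its average size is at most half the step size.

\begin{algorithm}[h]
\caption{Low-Rank MSGD with Shrinkage}\label{alg:msgd}
\begin{algorithmic}[0]
\State \textbf{Input:} starting point $X^0$, step size $\eta>0$, control error $\delta>0$.
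\State \textbf{Initialize:} $W^0=0$ and $r_{-1}=1$.
\For{$k=0,1,2,\ldots$}
\State Find $r_k\ge r_{k-1}$ and $Q\in\R^{m\times r_k}$ with orthonormal columns (e.g., by Gaussian sketching) such that
\begin{align}\label{safeguard}
\|(I-QQ^T)\nabla f(X^k)\|_*\le\delta,
\end{align}
\State and set $M_O^k=Q\msgn(Q^T\nabla f(X^k))$ and $\lambda_k=s_{2r_k}(W^k-\eta M_O^k)$.
\State Take a step and shrink:
\begin{align}\label{update}
W^{k+1}=\shr_{\lambda_k}(W^k-\eta M_O^k),\qquad X^{k+1}=X^0+W^{k+1}.
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Section~\ref{pf:msgd}.

\begin{theorem}\label{thm:msgd}
Suppose that Assumption~\ref{asp:basic} holds, and let $\epsilon>0$. Let $\{X^k\}$ be generated by Algorithm~\ref{alg:msgd} with $\eta=\epsilon/(16L_*)$ and $\delta=\epsilon/4$. Then $\rank(X^{k+1}-X^0)\le2r_k-1$ for all $k\ge0$, and
\begin{align*}
\min_{0\le k\le K-1}\|\nabla f(X^k)\|_*\le\epsilon\qquad\forall K\ge\max\{128L_*\Delta\epsilon^{-2},1\}.
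\end{align*}
\end{theorem}

\begin{remark}
The order $L_*\Delta\epsilon^{-2}$ is optimal among all first-order methods \citep{carmon2020}, so the rank restriction on the iterates costs only a constant factor. Without shrinkage, the rank of $X^K-X^0$ can be as large as $\min\{\varrho,\sum_{k<K}r_k\}$.
\end{remark}

In their experiments, \citet{he2025} select the rank from the stable rank $\|M\|_F^2/\|M\|^2$, which can be small even when the nuclear tail is large. The next theorem, also proved in Section~\ref{pf:msgd}, shows that this quantity also controls the rank needed for the iterates.

\begin{theorem}\label{thm:stable}
Suppose that Assumption~\ref{asp:basic} holds. Let $\epsilon>0$, $\nu\ge1$, and an integer $K\ge\max\{32L_*\Delta\epsilon^{-2},1\}$ be given. Let $\{X^k\}$ be generated by \eqref{update} from $W^0=0$ with
\begin{align*}
M_O^k=\msgn([\nabla f(X^k)]_1),\qquad \eta=\frac{\epsilon}{8L_*},\qquad \lambda_k=\frac{\eta}{8\nu(1+\ln K)}.
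\end{align*}
Then $\rank(X^k-X^0)\le8\nu(1+\ln K)^2$ for all $k\le K$. If $\|\nabla f(X^k)\|_F^2\le\nu\|\nabla f(X^k)\|^2$ for all $k<K$, then $\min_{0\le k\le K-1}\|\nabla f(X^k)\|\le\epsilon$.
\end{theorem}

\subsection{Low-Rank Muon with Shrinkage}\label{sub:muon}

We turn to stochastic gradients, under the heavy-tailed noise model of \citet{he2025}.

\begin{assumption}\label{asp:ht}
There are $\sigma>0$ and $\alpha\in(1,2]$ such that, for all $X$, the stochastic gradient $G(X;\xi)$ has mean $\nabla f(X)$ and satisfies $\E[\|G(X;\xi)-\nabla f(X)\|_F^\alpha]\le\sigma^\alpha$.
\end{assumption}

The noise may have full rank. Algorithm~\ref{alg:muon} averages it over a minibatch in place of a momentum buffer, and it keeps only a two-sided linear sketch of the average. We assume $8r+3\le\varrho$. Otherwise a dense matrix has only $\cO(r(m+n))$ entries, and everything below holds with $M_Q^k=M^k$.

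\begin{algorithm}[h]
\caption{Low-Rank Muon with Shrinkage}\label{alg:muon}
\begin{algorithmic}[0]
\State \textbf{Input:} starting point $X^0$, rank $r$, step size $\eta>0$, batch size $B$, number of iterations $K$.
\State \textbf{Initialize:} $W^0=0$.
\For{$k=0,\ldots,K-1$}
\State Draw standard Gaussian $\Omega\in\R^{n\times(4r+1)}$ and $\Psi\in\R^{(8r+3)\times m}$, and samples $\xi^{k,1},\ldots,\xi^{k,B}$, all independent.
\State Accumulate $M^k\Omega$ and $\Psi M^k$, where $M^k=B^{-1}\sum_{j=1}^BG(X^k;\xi^{k,j})$ is not formed.
\State Let $Q$ be the Q factor of $M^k\Omega$, and compute in factored form
\begin{align}\label{sketch}
M_Q^k=Q(\Psi Q)^\dagger\Psi M^k,\qquad M_O^k=\msgn([M_Q^k]_r).
\end{align}
\State Set $\lambda_k=s_{2r}(W^k-\eta M_O^k)$ and perform the update \eqref{update}.
\EndFor
\State Return $X^{\iota}$, where $\iota\in\{0,\ldots,K-1\}$ equals $k$ with probability proportional to $\eta-\lambda_k$.
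\end{algorithmic}
\end{algorithm}

The complexity of this method is given by the next theorem, which is proved in Section~\ref{pf:muon}.

\begin{theorem}\label{thm:muon}
Suppose that Assumptions~\ref{asp:basic} and~\ref{asp:ht} hold, and let $\epsilon>0$. Run Algorithm~\ref{alg:muon} with
\begin{align*}
\eta=\frac{\epsilon}{16L_*},\qquad K\ge\max\Big\{\frac{128L_*\Delta}{\epsilon^2},1\Big\},\qquad B=\Big\lceil\Big(\frac{48\sqrt r\,\sigma}{\epsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big\rceil.
\end{align*}
Then $\iota$ is well defined, $\rank(X^k-X^0)\le2r-1$ for all $k$, and
\begin{align}\label{ineq:muon}
\E[\|\nabla f(X^\iota)\|_*]\le\epsilon+\frac6K\sum_{k=0}^{K-1}\E[\tau_r(\nabla f(X^k))].
\end{align}
\end{theorem}

\begin{remark}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item Every matrix that Algorithm~\ref{alg:muon} maintains has $\cO(r)$ rows or columns or is a product of such factors, and $X^\iota$ can be selected online by reservoir sampling. Apart from the read-only $X^0$ and the work of the gradient oracle, the method stores $\cO(r(m+n))$ numbers. It uses $\cO(r)$ products with each stochastic gradient and, once these are accumulated, $\cO(r^2(m+n))$ operations and two SVDs of order $\cO(r)$ per iteration.

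\item If the average tail in \eqref{ineq:muon} is $\cO(\epsilon)$ and $\epsilon^2\le L_*\Delta$, then the method reaches $\E[\|\nabla f\|_*]=\cO(\epsilon)$ with
\begin{align}\label{samples}
\cO\Big(\frac{L_*\Delta}{\epsilon^2}\Big(1+\Big(\frac{\sqrt r\,\sigma}{\epsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big)\Big)
\end{align}
samples. Compared with \citet[Theorem 4]{he2025}, this bound contains neither $\varrho$ nor logarithms, and it involves the tail of the true gradient rather than that of the noisy momentum.

\item The bound \eqref{samples} matches known lower bounds in all parameters. Let $h:\R^d\to\R$ be $L_*$-smooth in the Euclidean norm. For $X=[X_1,\ldots,X_d]$ with $r\times r$ blocks, put $f(X)=h(\tr X_1/r,\ldots,\tr X_d/r)$. Gradients of $h$ are mapped to gradients of $f$ by $v\mapsto r^{-1}[v_1I,\ldots,v_dI]$, a matrix of rank at most $r$, nuclear norm $\|v\|$, and Frobenius norm $\|v\|/\sqrt r$. Hence a Euclidean problem with noise level $\sqrt r\sigma$ becomes an equivalent problem that satisfies our assumptions with zero tail. In high dimension and for small $\epsilon$, the matching lower bound follows from \citet{carmon2020} and \citet{arjevani2023} for all randomized methods if $\alpha=2$. For $\alpha<2$, it follows from \citet[Theorem 3.3]{liuzhou2025} for methods that are zero-respecting with respect to the blocks, as ours is.
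\end{enumerate}
\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

We prove Theorems~\ref{thm:sol} to~\ref{thm:muon} in the order in which they were stated.

\subsection{Proof of the Main Results in Section~\ref{sub:sol}}\label{pf:sol}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sol}}]
We first find a nearly optimal update of nuclear norm at most $rR$. Let $\mathcal C:=\{C:\|C\|\le1,\ \|C\|_*\le r\}$, and let $(t,A,C)$ minimize
\begin{align*}
\Phi(t,A,C):=g(tA+(R-t)C)+\delta t
\end{align*}
over the compact set $[0,R]\times\cB_1\times\mathcal C$. The choice $t=R$ shows that the minimum is at most $f_R+\delta R$. Thus $\overline W:=tA+(R-t)C\in\cB_R$ satisfies $g(\overline W)\le f_R+\delta R$, and the hypothesis gives $\tau_r(D)<\delta$ for $D:=\nabla g(\overline W)$.

Suppose that $t>0$. First-order optimality in $A$ gives $\langle D,A\rangle=-\|D\|_*$. If $t<R$, first-order optimality in $C$ and \eqref{kyfan} give $\langle D,C\rangle=-\|D\|_{(r)}$. If $t=R$, we obtain the same identity after replacing $C$ by $-\msgn([D]_r)$, which changes neither $\overline W$ nor $\Phi$. In both cases,
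\begin{align*}
\frac{\partial\Phi}{\partial t}(t,A,C)=\langle D,A-C\rangle+\delta=\delta-\tau_r(D)>0.
\end{align*}
A slightly smaller $t$ then decreases $\Phi$, a contradiction. Hence $t=0$ and $\|\overline W\|_*\le rR$.

We next pass from small nuclear norm to small rank. Let $\mu:=\delta/(p+1-r)$, and let $W$ minimize $g+\mu\|\cdot\|_*$ over $\cB_R$. Then
\begin{align*}
g(W)\le g(\overline W)+\mu\|\overline W\|_*\le f_R+\delta R+\mu rR=f_R+\kappa\delta R,
\end{align*}
so $\tau_r(\nabla g(W))<\delta$. Suppose that $W$ has rank $d\ge p+1$, with reduced SVD $U\Sigma V^T$. For a unit vector $x\in\R^d$ and small $\theta>0$, we have $0\preceq\Sigma-\theta xx^T\preceq\Sigma$. Therefore $U(\Sigma-\theta xx^T)V^T$ lies in $\cB_R$ and has nuclear norm $\|W\|_*-\theta$. The optimality of $W$ gives
\begin{align*}
-x^TU^T\nabla g(W)Vx\ge\mu\qquad\text{for all unit vectors }x\in\R^d.
\end{align*}
Thus $\|\nabla g(W)v\|\ge\mu\|v\|$ on the $d$-dimensional range of $V$, and so $s_d(\nabla g(W))\ge\mu$. This implies $\tau_r(\nabla g(W))\ge(p+1-r)\mu=\delta$, a contradiction. Hence $\rank(W)\le p$, which proves \eqref{ineq:sol}.

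For sharpness, take $m=n=p+1$, $X^0=0$, and $R=1$. Let $f$ be the convolution of $X\mapsto\|I-X\|$ with a smooth probability density supported in $\cB_\zeta$. Then $f$ is smooth, convex, and $1$-Lipschitz in the spectral norm. Hence $\|\nabla f\|_*\le1$, and $\tau_r(\nabla f)\le(p+1-r)/(p+1)=1/\kappa$ everywhere. We have $f(I)\le\zeta$. Every $W$ of rank at most $p$ is singular, so $\|I-W\|\ge1$ and $f(W)\ge1-\zeta$. Letting $\zeta\downarrow0$ and $\delta\downarrow1/\kappa$ shows that $\kappa$ cannot be decreased.
\end{proof}

\subsection{Proof of the Main Results in Section~\ref{sub:char}}\label{pf:char}

We call matrices $Z_1,\ldots,Z_N$ \emph{disjoint} if $Z_i^TZ_j=0$ and $Z_iZ_j^T=0$ whenever $i\ne j$. In that case $\|\sum_jx_jZ_j\|=\max_j|x_j|\,\|Z_j\|$. The first lemma shows that a smooth function is almost linear on average over many disjoint perturbations, even if each perturbation is large.

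\begin{lemma}\label{lem:walk}
Suppose that Assumption~\ref{asp:basic}(b) holds. Let $J\ge1$ be an integer, let $N=2^J$, and let $Z_1,\ldots,Z_N\in\cB_b$ be disjoint. Then, for every $Y\in\R^{m\times n}$,
\begin{align*}
\Big|\frac1N\sum_{i=1}^N\big(g(Y+Z_i)-g(Y)-\langle\nabla g(Y),Z_i\rangle\big)\Big|\le\frac{3L_*b^2}{J}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Lambda:=L_*b^2$. For $x\in\R^N$, put $Z(x):=\sum_jx_jZ_j$ and $\phi(x):=g(Y+Z(x))-g(Y)-\langle\nabla g(Y),Z(x)\rangle$. Since $\|Z(x)\|\le b\|x\|_\infty$, Assumption~\ref{asp:basic}(b) and \eqref{taylor} give
\begin{align}\label{phi}
\|\nabla\phi(x)\|_1\le\Lambda\|x\|_\infty,\qquad |\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle|\le\frac\Lambda2\|y-x\|_\infty^2.
\end{align}
Let $I_0=\{1,\ldots,N\}$. For $l=1,\ldots,J$, let $I_l$ be a uniformly random subset of $I_{l-1}$ of half its size. Then $I_J=\{i\}$ with $i$ uniform, and we must bound $|\E[\phi(e_i)]|$, where $e_i$ is the $i$th unit vector. Define
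\begin{align*}
x^0:=0,\qquad x^l:=x^{l-1}+\frac1J\big(\mathbf 1_{I_l}-\mathbf 1_{I_{l-1}\setminus I_l}\big),
\end{align*}
and let $y^l$ be $x^l$ with its $i$th coordinate replaced by $1$. Both walks stay in $[-1,1]^N$ and have steps of $\ell_\infty$-norm at most $1/J$. Moreover, $y^0=e_i$ and $y^J=x^J$.

Given $I_0,\ldots,I_{l-1}$, the step $x^l-x^{l-1}$ has mean zero. Since $\phi(0)=0$, \eqref{phi} gives $|\E[\phi(x^J)]|\le\Lambda/(2J)$.

Now condition on $i$ and $I_0,\ldots,I_{l-1}$, which determine $y^{l-1}$. The set $I_l$ is then uniform among the halves of $I_{l-1}$ that contain $i$. With $a_l:=|I_l|=2^{J-l}$, each $j\in I_{l-1}\setminus\{i\}$ belongs to $I_l$ with probability $(a_l-1)/(2a_l-1)$. The conditional mean of $y^l-y^{l-1}$ therefore has $\ell_\infty$-norm at most $1/(J(2a_l-1))\le1/(Ja_l)$. By \eqref{phi},
\begin{align*}
|\E[\phi(y^J)]-\E[\phi(e_i)]|\le\frac{\Lambda}{2J}+\frac\Lambda J\sum_{l=1}^J\frac1{a_l}\le\frac{\Lambda}{2J}+\frac{2\Lambda}{J}.
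\end{align*}
Since $y^J=x^J$, the two bounds give $|\E[\phi(e_i)]|\le3\Lambda/J$.
\end{proof}

In the next two lemmas, we work under the hypotheses of Theorem~\ref{thm:char}(i), take $\cS_0$ as in Algorithm~\ref{alg:eval}, and assume that
\begin{align}\label{JN}
\delta\le L_*R/2,\qquad J:=\lceil30L_*R^2/\epsilon\rceil,\qquad N:=2^J.
\end{align}

\begin{lemma}\label{lem:few}
Let $Y\in\cB_{2R}$. In any disjoint family of matrices in $\cN_{\cS_0}\cap\cB_{2R}$, at most $2N-2$ members $Z$ satisfy $|g(Y+Z)-g(Y)|>\epsilon/2$.
\end{lemma}

\begin{proof}
Otherwise there are $N$ such members $Z_1,\ldots,Z_N$ for which $g(Y+Z_i)-g(Y)$ has the same sign. Their sum $Z$ lies in $\cN_{\cS_0}\cap\cB_{2R}$, so $\langle[\nabla g(0)]_r,Z\rangle=0$. Hence
\begin{align*}
|\langle\nabla g(Y),Z\rangle|\le2R\,\|\nabla g(Y)-[\nabla g(0)]_r\|_*\le2R(2L_*R+\delta)\le5L_*R^2.
\end{align*}
By Lemma~\ref{lem:walk} with $b=2R$, and since $N\ge2J$,
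\begin{align*}
\frac\epsilon2<\Big|\frac1N\sum_{i=1}^N(g(Y+Z_i)-g(Y))\Big|\le\frac{12L_*R^2}{J}+\frac{5L_*R^2}{N}\le\frac{15L_*R^2}{J}\le\frac\epsilon2,
\end{align*}
which is impossible.
\end{proof}

Combining this with Theorem~\ref{thm:sol}, we obtain small certifying pairs.

\begin{lemma}\label{lem:cert}
For every $Y\in\cB_{2R}$ and every pair $\cS\supseteq\cS_0$, some pair $\widehat\cS\supseteq\cS$ with $|\widehat\cS|\le|\cS|+8rN$ certifies $Y$.
\end{lemma}

\begin{proof}
Suppose that $\cS=(\cU,\cV)$ does not certify $Y$. Let the columns of $U_\perp$ and $V_\perp$ be orthonormal bases of $\cU^\perp$ and $\cV^\perp$. The map $A\mapsto U_\perp AV_\perp^T$ is a bijection onto $\cN_\cS$ that preserves the rank and the spectral norm. Since \eqref{cert} fails, one of the two functions
\begin{align*}
h(A):=\pm\big(g(Y+U_\perp AV_\perp^T)-g(Y)\big)
\end{align*}
has minimum less than $-2\delta R-\epsilon/2$ over $\|A\|\le R$. For such $A$, the point $Y+U_\perp AV_\perp^T$ lies in $\cB_{3R}$, and $\nabla h(A)=\pm U_\perp^T\nabla g(Y+U_\perp AV_\perp^T)V_\perp$. Multiplication by $U_\perp^T$ and $V_\perp$ increases no singular value, so $\tau_r(\nabla h(A))\le\delta$. Apply Theorem~\ref{thm:sol} to $h$ with $p=2r-1$ and a tail parameter slightly larger than $\delta$. It yields a matrix $Z\in\cN_\cS\cap\cB_R$ with
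\begin{align*}
\rank(Z)\le2r-1,\qquad |g(Y+Z)-g(Y)|>\epsilon/2.
\end{align*}

Replace $\cS$ by $\cS\vee Z$, and repeat as long as the pair does not certify $Y$. The row and column spaces of each new matrix are orthogonal to those of all earlier ones, so the matrices obtained are disjoint. They lie in $\cN_{\cS_0}$, and by Lemma~\ref{lem:few} the process stops after at most $2N-2$ steps. Each step increases the size of the pair by less than $4r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:char}}]
(i) If $\delta>L_*R/2$, we output $g(0)+\langle[\nabla g(0)]_r,W\rangle$. This takes $r$ products, and by \eqref{taylor} the error is at most $\delta R+L_*R^2/2\le2\delta R$. We may therefore assume \eqref{JN}. Run Algorithm~\ref{alg:eval} with $T=4N-3$.

We first count the products. The matrix $Z^t$ is available to the algorithm because it equals $Y^t-(W-\Pi_{\widehat\cS_t}(W))$. Writing $\cS_t=(\cU,\cV)$ and $\widehat\cS_t=(\widehat\cU,\widehat\cV)$, we have
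\begin{align*}
Z^t=(P_\cU-P_{\widehat\cU})W(I-P_{\widehat\cV})+(I-P_\cU)W(P_\cV-P_{\widehat\cV}).
\end{align*}
Since $Y^t\in\cB_{2R}$, Lemma~\ref{lem:cert} gives $\rank(Z^t)\le|\widehat\cS_t|-|\cS_t|\le8rN$. Hence $|\cS_{t+1}|-|\cS_t|\le24rN$. The pairs are nested, so the total number of products is at most
\begin{align*}
|\cS_T|\le2r+24rN(4N-3)\le96rN^2\le r\cdot2^{\,9+60L_*R^2/\epsilon}.
\end{align*}

We next bound the error. We have $W+Z^t=Y^t+\Pi_{\widehat\cS_t}(W)$ and $\Pi_{\widehat\cS_t}(W)\in\cN_{\widehat\cS_t}\cap\cB_R$. Since $\widehat\cS_t$ certifies $Y^t$,
\begin{align}\label{err1}
|g(Y^t)-g(W+Z^t)|\le2\delta R+\epsilon/2\qquad\forall t<T.
\end{align}
Each $Z^t$ lies in $\cN_{\cS_t}\cap\cB_{2R}$, and $\cS_{t+1}$ contains its column and row spaces. Thus $Z^0,\ldots,Z^{T-1}$ are disjoint and lie in $\cN_{\cS_0}\cap\cB_{2R}$. By Lemma~\ref{lem:few} with $Y=W$, at least $2N-1$ of the $4N-3$ indices $t$ satisfy $|g(W+Z^t)-g(W)|\le\epsilon/2$. Together with \eqref{err1}, this shows that more than half of the values $g(Y^t)$ are within $2\delta R+\epsilon$ of $g(W)$. So is their median.

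(ii) Fix $W\in\cB_{R/2}$ and run an algorithm with error $\epsilon$ and at most $q$ products on $W$. Let $\cS$ consist of the spans of its left and right query vectors, so that $|\cS|\le q$. For $Z\in\cN_\cS\cap\cB_1$ and $0<t\le R/2$, the inputs $W\pm tZ\in\cB_R$ produce the same answers as $W$, and hence the same output. With \eqref{taylor}, this gives
\begin{align*}
2t\langle\nabla g(W),Z\rangle\le g(W+tZ)-g(W-tZ)+L_*t^2\le2\epsilon+L_*t^2.
\end{align*}
Take $Z=\msgn(\Pi_\cS(\nabla g(W)))$ and $t=\min\{R/2,\sqrt{2\epsilon/L_*}\}$. Since $\nabla g(W)-\Pi_\cS(\nabla g(W))$ has rank at most $q$,
\[
\tau_q(\nabla g(W))\le\|\Pi_\cS(\nabla g(W))\|_*\le\frac\epsilon t+\frac{L_*t}2\le\frac{2\epsilon}R+\sqrt{2L_*\epsilon}.\qedhere
\]
\end{proof}

For the lower bound, we use the following result of \citet[Theorem 1]{balodis2021}. A formula in disjunctive normal form (DNF) has \emph{width} $r$ if each term has at most $r$ literals, and it is \emph{unambiguous} if no input satisfies two terms.

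\begin{lemma}\label{lem:dnf}
There is a constant $C_0$ such that, for infinitely many $r$, there exist an unambiguous DNF $F:\{-1,1\}^n\to\{0,1\}$ of width $r$ and a point $x^*$ with $F(x^*)=0$ that have the following property. For every set $H$ of fewer than $r^2/(\ln r)^{C_0}$ coordinates, some $x$ with $F(x)=1$ agrees with $x^*$ on $H$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $F$ and $x^*$ from Lemma~\ref{lem:dnf}, with $r\ge3$. Each term $c$ of $F$ requires $x_i=a_{c,i}$ for all $i$ in a set $I_c$ with $1\le|I_c|\le r$. Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $\beta:=4\ln r$, define
\begin{align*}
h_c(X):=-\frac1\beta\ln\sum_{i\in I_c}\exp(-\beta a_{c,i}X_{ii}),\qquad f(X):=\sum_c\psi(h_c(X)).
\end{align*}
By the choice of $\beta$,
\begin{align}\label{softmin}
\min_{i\in I_c}a_{c,i}X_{ii}-1/4\le h_c(X)\le\min_{i\in I_c}a_{c,i}X_{ii}.
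\end{align}
If $h_c(X)\ge1/4$, then the signs of the diagonal of $X$ satisfy the term $c$. Since $F$ is unambiguous, the finitely many closed sets $\{h_c\ge1/4\}$ are pairwise disjoint. Hence $f$ coincides near each point with a single summand. In particular, $f$ takes values in $[0,1]$, and $\nabla f(X)$ is diagonal with at most $r$ nonzero entries.

The derivative of $h_c$ in a direction $Z$ is an average of the numbers $a_{c,i}Z_{ii}$. Its second derivative in directions $Z,Z'$ is $-\beta$ times a covariance of the numbers $a_{c,i}Z_{ii}$ and $a_{c,i}Z'_{ii}$. Therefore
\begin{align*}
|\nabla^2f(X)[Z,Z']|\le(\sup|\psi''|+\beta\sup|\psi'|)\,\|Z\|\,\|Z'\|,
\end{align*}
and Assumption~\ref{asp:basic} holds with $L_*=C\ln r$ for every large enough absolute constant $C$.

Consider an algorithm with error $1/3$ on $\cB_3$ that uses at most $q$ products. Run it on $W^*:=\diag(x^*)$, where $f(W^*)=0$ by \eqref{softmin}. Let $P_1$ and $P_2$ be the orthogonal projectors onto the spans of its left and right query vectors. Put $\theta:=1/32$ and
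\begin{align*}
H:=\{i:(P_1)_{ii}+(P_2)_{ii}>\theta^4\},\qquad\text{so that}\quad |H|\le\theta^{-4}(\tr P_1+\tr P_2)\le2^{20}q.
\end{align*}
Suppose that $2^{20}q<r^2/(\ln r)^{C_0}$. Then some $x$ with $F(x)=1$ agrees with $x^*$ on $H$. Let $D:=\diag(x-x^*)$, and let $E$ be the coordinate projector onto the complement of $H$. Then $D=EDE$ and $\|D\|\le2$. We construct a perturbation that the queries do not see and whose diagonal is close to that of $D$.

For $j\in\{1,2\}$, let $P_j'$ be the spectral projector of $EP_jE$ for the eigenvalues that are at least $\theta^2$. Then $P_j'\preceq\theta^{-2}EP_jE$. Also, $E-P_j'$ is an orthogonal projector on whose range $EP_jE\preceq\theta^2I$. Consequently,
\begin{align}\label{proj}
\|P_j'e_i\|\le\theta\quad\forall i,\qquad \|P_j(E-P_j')\|\le\theta.
\end{align}
Define
\begin{align*}
Z_0:=(E-P_1')D(E-P_2'),\qquad Z:=(I-P_1)Z_0(I-P_2).
\end{align*}
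Since $Z_0-D=-P_1'D-(E-P_1')DP_2'$, the first bound in \eqref{proj} gives $|(Z_0-D)_{ii}|\le4\theta$ for all $i$. The second gives $\|Z-Z_0\|\le\|P_1Z_0\|+\|Z_0P_2\|\le4\theta$. Hence
\begin{align*}
|(W^*+Z)_{ii}-x_i|\le8\theta=1/4\qquad\forall i.
\end{align*}
For the term $c$ that $x$ satisfies, \eqref{softmin} yields $h_c(W^*+Z)\ge1/2$, and so $f(W^*+Z)=1$. However, $W^*+Z\in\cB_3$ produces the same answers as $W^*$, and no output is within $1/3$ of both $0$ and $1$. Thus $q\ge2^{-20}r^2/(\ln r)^{C_0}$, and the theorem follows after enlarging $C$.
\end{proof}

\subsection{Proof of the Main Results in Section~\ref{sub:msgd}}\label{pf:msgd}

The next lemma holds for arbitrary directions, and we use it for both Algorithms~\ref{alg:msgd} and~\ref{alg:muon}.

\begin{lemma}\label{lem:shrink}
Suppose that Assumption~\ref{asp:basic} holds. Let $\{r_k\}$ be nondecreasing positive integers, and let $\|M_O^k\|\le1$ and $\rank(M_O^k)\le r_k$. Let $\{X^k\}$ be generated by \eqref{update} from $W^0=0$ with $\lambda_k=s_{2r_k}(W^k-\eta M_O^k)$. Define
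\begin{align*}
w_k:=\eta-\lambda_k,\qquad \gamma_k:=\|\nabla f(X^k)\|_*-\langle\nabla f(X^k),M_O^k\rangle\ge0.
\end{align*}
Then $\rank(W^{k+1})\le2r_k-1$ and $w_k\ge0$ for all $k\ge0$. Moreover, for all $K\ge1$, we have $\sum_{k<K}w_k\ge\eta K/2$ and
\begin{align}\label{ineq:shrink}
\frac{\sum_{k<K}w_k\|\nabla f(X^k)\|_*}{\sum_{k<K}w_k}\le\frac{2\Delta}{\eta K}+4L_*\eta+\frac2K\sum_{k<K}\gamma_k.
\end{align}
\end{lemma}

\begin{proof}
The rank bound follows from the choice of $\lambda_k$. Since $\{r_k\}$ is nondecreasing, it gives $s_{2r_k}(W^k)=0$, and so $\lambda_k\le\eta$ by \eqref{mirsky}. The shrinkage lowers each of the first $2r_k$ singular values by exactly $\lambda_k$, so
\begin{align*}
\|W^{k+1}\|_*\le\|W^k\|_*+\eta r_k-2r_k\lambda_k.
\end{align*}
Dividing by $r_k\le r_{k+1}$ gives $\|W^{k+1}\|_*/r_{k+1}\le\|W^k\|_*/r_k+\eta-2\lambda_k$. Summing over $k<K$, we obtain $\sum_{k<K}\lambda_k\le\eta K/2$, that is, $\sum_{k<K}w_k\ge\eta K/2$.

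Next, write
\begin{align}\label{Ek}
X^{k+1}-X^k=-\eta M_O^k-E^k,\qquad E^k:=(W^k-\eta M_O^k)-W^{k+1}.
\end{align}
Then $\|E^k\|\le\lambda_k\le\eta$, and \eqref{taylor} gives
\begin{align*}
f(X^{k+1})&\le f(X^k)-\eta\langle\nabla f(X^k),M_O^k\rangle+\lambda_k\|\nabla f(X^k)\|_*+2L_*\eta^2\\
&=f(X^k)-w_k\|\nabla f(X^k)\|_*+\eta\gamma_k+2L_*\eta^2.
\end{align*}
Summing over $k<K$ and dividing by $\sum_{k<K}w_k\ge\eta K/2$ proves \eqref{ineq:shrink}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:msgd}}]
By \eqref{safeguard},
\begin{align*}
\langle\nabla f(X^k),M_O^k\rangle=\|Q^T\nabla f(X^k)\|_*=\|QQ^T\nabla f(X^k)\|_*\ge\|\nabla f(X^k)\|_*-\delta.
\end{align*}
Hence Lemma~\ref{lem:shrink} applies with $\gamma_k\le\epsilon/4$. It gives the rank bound, and the right side of \eqref{ineq:shrink} is at most $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$. The smallest gradient norm is at most the weighted average on the left side.
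\end{proof}

The rank bound in the next proof is a matrix version of the harmonic bound for cup games \citep{dietz1987}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Write $\lambda:=\lambda_k$ and $\ell:=1+\ln K$. For $x\ge0$ and $j\ge1$, let $u_j(x):=\min\{x/(j\lambda),1\}$, and let $u_0(x)$ be $1$ if $x>0$ and $0$ otherwise. Checking the cases $x\le\lambda$, $\lambda<x\le j\lambda$, and $x>j\lambda$ shows that
\begin{align*}
u_{j-1}(\max\{x-\lambda,0\})\le u_j(x)\qquad\forall j\ge1.
\end{align*}
Fix $t\le K$ and put $\Phi_k:=\sum_iu_{t-k}(s_i(W^k))$ for $0\le k\le t$. Since $u_j$ is $1/(j\lambda)$-Lipschitz and $\|M_O^k\|_*\le1$, the last inequality and \eqref{mirsky} give
\begin{align*}
\Phi_{k+1}\le\sum_iu_{t-k}(s_i(W^k-\eta M_O^k))\le\Phi_k+\frac{\eta}{(t-k)\lambda}\qquad\forall k<t.
\end{align*}
As $\Phi_0=0$ and $\Phi_t=\rank(W^t)$, we obtain $\rank(W^t)\le\eta\ell/\lambda=8\nu\ell^2$.

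For $k<K$, the matrix $E^k$ in \eqref{Ek} therefore has rank at most $8\nu\ell^2+1\le16\nu\ell^2$, and $\|E^k\|\le\lambda\le\eta$. Hence $\|E^k\|_F\le4\sqrt\nu\,\ell\lambda=\eta/(2\sqrt\nu)$. The stable rank hypothesis gives $|\langle\nabla f(X^k),E^k\rangle|\le\eta\|\nabla f(X^k)\|/2$. Since $\langle\nabla f(X^k),M_O^k\rangle=\|\nabla f(X^k)\|$, \eqref{taylor} yields
\begin{align*}
f(X^{k+1})\le f(X^k)-\frac\eta2\|\nabla f(X^k)\|+2L_*\eta^2.
\end{align*}
Summing over $k<K$, we conclude that $\min_{k<K}\|\nabla f(X^k)\|\le2\Delta/(\eta K)+4L_*\eta\le\epsilon$.
\end{proof}

\subsection{Proof of the Main Results in Section~\ref{sub:muon}}\label{pf:muon}

We need two known estimates. The first is \citet[Theorem 4.3 and equation (4.6)]{tropp2017} with target rank $2r$. The second is the von Bahr--Esseen inequality, which follows in this form by induction from \citet[Lemma 1]{he2025}.

\begin{lemma}\label{lem:known}
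\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item For fixed $M^k$, the matrix $M_Q^k$ in \eqref{sketch} satisfies $\E_{\Omega,\Psi}[\|M^k-M_Q^k\|_F^2]\le4\|M^k-[M^k]_{2r}\|_F^2$.
\item If $A_1,\ldots,A_B$ are independent random matrices with mean zero and $\alpha\in(1,2]$, then $\E[\|\sum_jA_j\|_F^\alpha]\le2\sum_j\E[\|A_j\|_F^\alpha]$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:muon}}]
Lemma~\ref{lem:shrink} with $r_k=r$ applies to every realization of the algorithm. It gives the rank bound and shows that $\iota$ is well defined. It remains to bound $\E[\gamma_k]$.

Fix $k$, let $\E_k$ denote expectation given the iterations before the $k$th, and write $D:=\nabla f(X^k)$. Using \eqref{kyfan}, the triangle inequality, and $\|\cdot\|_{(r)}\le\sqrt r\|\cdot\|_F$, we have
\begin{align*}
\langle D,M_O^k\rangle\ge\|M_Q^k\|_{(r)}-\|D-M_Q^k\|_{(r)}\ge\|D\|_{(r)}-2\sqrt r\,\|D-M_Q^k\|_F.
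\end{align*}
Hence
\begin{align}\label{gamma}
\gamma_k\le\tau_r(D)+2\sqrt r\,\|D-M_Q^k\|_F.
\end{align}

We next convert the nuclear tail into a Frobenius tail. Let $a:=\sum_{r<i\le2r}s_i(D)$ and $b:=\sum_{i>2r}s_i(D)$. Then $s_{2r}(D)\le a/r$, and so
\begin{align}\label{stechkin}
\|D-[D]_{2r}\|_F^2\le\frac{ab}r\le\frac{(a+b)^2}{4r}=\frac{\tau_r(D)^2}{4r}.
\end{align}
Let $e_k:=\E_k[\|M^k-D\|_F]$. Lemma~\ref{lem:known}(ii), Jensen's inequality, and the choice of $B$ give
\begin{align}\label{noise}
e_k\le2\sigma B^{-(\alpha-1)/\alpha}\le\frac{\epsilon}{24\sqrt r}.
\end{align}
The matrices $\Omega$ and $\Psi$ are independent of $M^k$, and $\|M^k-[M^k]_{2r}\|_F\le\|M^k-D\|_F+\|D-[D]_{2r}\|_F$. By Lemma~\ref{lem:known}(i), Jensen's inequality conditionally on $M^k$, and \eqref{stechkin},
\begin{align*}
\E_k[\|D-M_Q^k\|_F]\le e_k+2\,\E_k[\|M^k-[M^k]_{2r}\|_F]\le3e_k+\frac{\tau_r(D)}{\sqrt r}.
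\end{align*}
Together with \eqref{gamma} and \eqref{noise}, this gives $\E_k[\gamma_k]\le3\tau_r(\nabla f(X^k))+\epsilon/4$.

Given the whole run, the expectation of $\|\nabla f(X^\iota)\|_*$ is the left side of \eqref{ineq:shrink}. Taking expectations in \eqref{ineq:shrink} and using the choices of $\eta$ and $K$, we obtain
\begin{align*}
\E[\|\nabla f(X^\iota)\|_*]\le\frac\epsilon4+\frac\epsilon4+\frac2K\sum_{k=0}^{K-1}\Big(3\,\E[\tau_r(\nabla f(X^k))]+\frac\epsilon4\Big),
\end{align*}
which is \eqref{ineq:muon}.
\end{proof}

\end{document}
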